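# Circular Pattern Design for Target Enclosing with a Varying Team via Fejér Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the coupled oscillator model that spreads unmanned aerial vehicles (UAVs) evenly around a moving target. We ask which team sizes can be served globally by one fixed coupling with harmonics $1,\dots,L$. The oscillators are identical and communicate all-to-all. For sampling interval $T\le 0.9$, the Fejér gains $K_l=1-l/(L+1)$ are shown to drive every team of size $2\le n\le 2L+1$ exponentially to a regular polygon, from all pairwise distinct initial phases. No coupling with these harmonics does so for any larger team. For $n\le L+1$, the transient is bounded at rates independent of $n$ and $L$. Convergence from all distinct phases is also proved for the classical law with $\lfloor n/2\rfloor$ equal positive gains, under an explicit bound on $T$. In contrast, for every odd $n\ge7$, some positive gains create a stable pattern that leaves the target outside the formation.

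## I. INTRODUCTION

Enclosing a target with a group of vehicles requires an agreement on where each vehicle should fly. Liu, Liu, Hu and Zhang [1] let $n$ UAVs negotiate their positions on a circle through a discrete-time oscillator model with $n$ harmonics. The rotating pattern is the reference of their tracking controller, and it also excites their relative localization estimator. The same generator is used for surface vehicles in [2]. Both works rely on it to rebalance the team when vehicles leave or join. However, the stability result behind it is local, while the loss of a vehicle is a large perturbation. The gains are also indexed by $n$, so they change with the team.

The model goes back to Paley, Leonard and Sepulchre [3], [4], see also [5]. They stabilize the regular polygon, or splay state, with $\lfloor n/2\rfloor$ harmonics. They prove local exponential stability and note that their Lyapunov functions suggest almost global convergence. To the best of our knowledge, this suggestion has not been settled for general $n$, even for the phase model.

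A global result is available for couplings that are monotone on $(0,2\pi)$ and strictly convex or concave, due to Mauroy and Sepulchre [6]. However, such couplings jump at zero and need infinitely many harmonics. Many smooth energies are known to be globally minimized by the regular polygon [7], [8], but this does not exclude other attractors.

In this paper, we determine which team sizes a single coupling with $L$ harmonics can balance from all distinct phases. Identical oscillators, a complete graph and an explicit bound on the sampling interval are assumed throughout. The contributions are as follows.

1. The Fejér gains balance every team with $2\le n\le 2L+1$. This range is the largest possible (Theorem 3).
2. For $n\le L+1$, explicit rates are given for the growth of the smallest gap and the decay of the pattern error (Theorem 1).
3. A monotonicity condition on the gains is shown to imply convergence from all distinct phases (Theorem 2). It covers the phase law of [3], [4] with equal gains.
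4. For odd $n\ge7$, the sign conditions of [1] and [4] alone are shown not to imply almost global convergence (Theorem 4).

**Notations:** We write $k^+=k+1$, $\mathrm i=\sqrt{-1}$ and $\theta_{ij}=\theta_i-\theta_j$. Phases are equal or distinct modulo $2\pi$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1^\perp$ is the space of real vectors with zero sum. With $z_j=e^{\mathrm i\theta_j}$, the moments are $m_l=\sum_{j=1}^n z_j^l$.

## II. Preliminaries

### A. Interaction Topology

**Assumption 1.** The $n\ge2$ UAVs currently in the team communicate over the complete graph with weights $1/(n-1)$, and have a common frequency $\omega$.

### B. System Dynamics

The desired position of UAV $i$ relative to the target is $\rho[\cos\theta_i,\sin\theta_i]^\top$. As in [1], the phases obey

$$\theta_i(k^+)=\theta_i(k)+T\omega+\tau\sum_{j=1}^n\Gamma(\theta_{ij}(k)),\qquad \Gamma(x)=\sum_{l=1}^L\frac{K_l}{l}\sin lx, \tag{1}$$

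where $T>0$ is the sampling interval and $\tau=T/(n-1)$. Unlike in [1], $L$ is not tied to $n$. The generator does not depend on the measurements or the vehicle states, so it can be analyzed alone. Replacing $\theta_i(k)$ by $\theta_i(k)-kT\omega$, we set $\omega=0$.

Define the field and the energy

$$\Phi_\theta(x)=\sum_j\Gamma(x-\theta_j)=\sum_{l=1}^L\frac{K_l}{l}\operatorname{Im}(\bar m_le^{\mathrm ilx}),\qquad E(\theta)=\frac12\sum_{l=1}^L\frac{K_l}{l^2}|m_l|^2 .$$

Then $\partial E/\partial\theta_i=-\Phi_\theta(\theta_i)$, so (1) is gradient descent on $E$ with step $\tau$. It conserves $\sum_i\theta_i$. The Hessian of $E$ is $H=[\Gamma'(\theta_{ij})]-\operatorname{diag}(\Phi'_\theta(\theta_i))$, that is,

$$\xi^\top H\xi=-\sum_{i<j}\Gamma'(\theta_{ij})(\xi_i-\xi_j)^2. \tag{2}$$

**Assumption 2.** $2\mu T<1$, where $\mu=\max_x(-\Gamma'(x))\le\sum_l|K_l|$.

Since $T<\tau n\le2T$, this gives $\tau n\mu<1$. By (2), $H\preceq n\mu I$.

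### C. Problem Statement

A pattern is *regular* if the $z_j$ are the vertices of a regular $n$-gon. It is an equilibrium because $\Gamma$ is odd. We say that the gains *balance $n$ UAVs* if

1. the set of regular patterns is locally exponentially stable, and
2. every trajectory with pairwise distinct initial phases keeps its cyclic order and converges exponentially to a regular pattern.

Equal phases remain equal under (1), so no larger basin is possible. The objective is to balance as many team sizes as possible with the same $K_1,\dots,K_L$.

## III. Circular Formation Design

For an integer $N\ge2$, the proposed gains are

$$K_l=1-\frac lN,\qquad l=1,\dots,N-1. \tag{3}$$

The coupling $\Gamma$ is then a Fejér mean of the sawtooth $(\pi-x)/2$, and

$$\Gamma'(x)=\frac{F_N(x)-1}{2},\qquad F_N(x)=\frac{\sin^2(Nx/2)}{N\sin^2(x/2)}\ge0. \tag{4}$$

Hence $\mu=1/2$ for every $N$. Before this design is analyzed, three facts are recorded for arbitrary gains.

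**Lemma 1.** Let Assumptions 1 and 2 hold, and let the initial phases be distinct. Then they stay distinct, keep their cyclic order, and converge to an equilibrium $\theta^*$. If $\theta_i^*=\theta_j^*$ with $i\neq j$, then $\Phi'_{\theta^*}(\theta_i^*)\le0$.

*Proof.* At each step, all phases are moved by the same circle map $x\mapsto x+\tau\Phi_\theta(x)$. Its derivative is at least $1-\tau n\mu>0$, so distinctness and order are preserved.

Convergence follows from the standard argument in [9]. Since $\tau H\preceq I$, each step lowers $E$ by at least $\frac\tau2\|\nabla E\|^2$. Let $E_\infty$ be the limiting energy and $\epsilon_k=E(\theta(k))-E_\infty$. If some $\epsilon_k=0$, the trajectory is stationary from then on.

Otherwise, we use the Łojasiewicz inequality. It states that near any point $x$, an analytic function satisfies $\|\nabla E\|\ge c|E-E(x)|^{1-\sigma}$ for some $c>0$ and $\sigma\in(0,1)$. The level set $\{E=E_\infty\}$ is compact in the torus, so one pair $(c,\sigma)$ serves for all large $k$. By concavity,

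$$\epsilon_k^\sigma-\epsilon_{k+1}^\sigma\ge\sigma\epsilon_k^{\sigma-1}(\epsilon_k-\epsilon_{k+1})\ge\frac{c\sigma}{2}\|\theta(k^+)-\theta(k)\|.$$

Thus the trajectory has finite length and converges to an equilibrium.

If $\theta_i^*=\theta_j^*$, choose real representatives with $\theta_{ij}(k)\to0$. By the mean value theorem, $\theta_{ij}(k^+)/\theta_{ij}(k)\to1+\tau\Phi'_{\theta^*}(\theta^*_i)$. This limit cannot exceed $1$. ∎

**Lemma 2.** Let Assumptions 1 and 2 hold. At a regular pattern, the eigenvalues of $H$ on $\mathbf 1^\perp$ are

$$\lambda_q=\frac n2\Big(\sum_{l\equiv q}K_l+\sum_{l\equiv -q}K_l-2\sum_{l\equiv0}K_l\Big),\qquad q=1,\dots,n-1, \tag{5}$$

with congruences modulo $n$. Any equilibrium with $H\succ0$ on $\mathbf 1^\perp$ is locally exponentially stable up to rotation.

*Proof.* In cyclic order, $H$ is circulant with eigenvalues $-\sum_{d=0}^{n-1}\Gamma'(2\pi d/n)(1-\cos(2\pi qd/n))$, which gives (5). For the second claim, restrict (1) to a hyperplane of constant $\sum_i\theta_i$. There the linearization $I-\tau H$ has its spectrum in $(0,1)$. ∎

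The next lemma restates the existence of non-regular designs on the circle, due to Hong [10].

**Lemma 3.** No gains $K_1,\dots,K_L$ in (1) balance $n\ge2L+2$ UAVs.

*Proof.* Let $P(z)=z^n+\frac12(z^{n-L-1}+z^{L+1})+1$. The function

$$e^{-\mathrm inx/2}P(e^{\mathrm ix})=2\cos(nx/2)+\cos\big((n/2-L-1)x\big)$$

alternates in sign at $x=2\pi j/n$, $j=0,\dots,n$. So $P$ has $n$ distinct roots on the unit circle. They are not a regular pattern, because $P(z)-z^n$ is not constant. The coefficients of $z^{n-1},\dots,z^{n-L}$ vanish, so Newton's identities give $m_1=\dots=m_L=0$. This pattern is therefore an equilibrium. ∎

## IV. Convergence Analysis

Small and large teams need different arguments. For the gains (3), the two ranges meet at $n=N$.

### A. Convergence for Small Teams

Choose representatives $\theta_1<\dots<\theta_n<\theta_{n+1}:=\theta_1+2\pi$. Let

$$\gamma=\frac{n}{2\pi}\min_i(\theta_{i+1}-\theta_i)$$

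be the ratio of the smallest gap to the ideal gap. Let $\theta^*$ be the vector with all gaps equal to $2\pi/n$ and the same sum as $\theta$.

**Theorem 1.** Let Assumption 1 hold, $2\le n\le N$ and $T\le0.9$. Use the gains (3), optionally with one further gain $|K_N|\le0.01$. Then these gains balance $n$ UAVs. For distinct initial phases,

$$\gamma(k^+)\ge\min\Big\{\frac34,\ \Big(1+\frac T{20}\Big)\gamma(k)\Big\}, \tag{6}$$

and whenever $\gamma(k)\ge3/4$,

$$\|\theta(k^+)-\theta^*\|\le\Big(1-\frac T{25}\Big)\|\theta(k)-\theta^*\|. \tag{7}$$

*Proof.* By (4),

$$\tfrac12F_N-0.51\le\Gamma'\le\tfrac12F_N-0.49. \tag{8}$$

Thus $\mu\le0.51$, Assumption 2 holds, and the order is preserved. Put $s=\tau n\in(T,2T]$. The two estimates are shown separately.

*1) Growth of small gaps.* One step changes the gap $g=\theta_{i+1}-\theta_i$ to

$$g^+=g+\tau\int_{\theta_i}^{\theta_{i+1}}\Phi_\theta'(x)\,dx.$$

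Apply (8) to each of the $n$ terms of $\Phi'_\theta$. Since $F_N\ge0$, we may discard all kernels except those centered at the two ends of the gap. This gives

$$g^+\ge g+\tau\Big(\int_0^gF_N(x)\,dx-0.51\,ng\Big).$$

Let $y=ng/2$ and $J(y)=\int_0^y t^{-2}\sin^2t\,dt$. From $\sin^2(x/2)\le x^2/4$ and $N\ge n$, we get $\int_0^gF_N\ge2J(Ng/2)\ge2J(y)$. Hence

$$y^+\ge f(y):=(1-0.51s)y+sJ(y),$$

and $f$ is increasing.

The Taylor bound $\sin^2t\ge t^2-t^4/3+2t^6/45-t^8/315$ yields

$$J(2)\ge2-\frac89+\frac{64}{225}-\frac{128}{2205}>\frac43 .$$

The function $J$ is increasing, and it is concave on $[0,2]$. So $J(y)\ge\frac23\min\{y,2\}$. For $y\le3\pi/4$, it follows that $J(y)\ge\frac{16}{9\pi}y\ge0.56y$, and therefore $f(y)\ge(1+T/20)y$. For $y\ge3\pi/4$, monotonicity gives $f(y)\ge3\pi/4$. The smallest value of $y$ over all gaps is $\pi\gamma$, so (6) follows.

*2) Contraction.* The set $\mathcal C=\{\gamma\ge3/4\}$ is convex and contains $\theta^*$. Take $\theta\in\mathcal C$, $i<j$ and $d=j-i$. Counting the gaps on both arcs between $i$ and $j$ gives

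$$\frac{\theta_j-\theta_i}{2}=\frac34\cdot\frac{\pi d}{n}+\frac14t\quad\text{for some }t\in[0,\pi].$$

By concavity of the sine, $\sin((\theta_j-\theta_i)/2)\ge\frac34\sin(\pi d/n)$. Therefore

$$F_N(\theta_{ij})\le\frac{16}{9N\sin^2(\pi d/n)}.$$

The circulant Laplacian with weights $\sin^{-2}(\pi d/n)$ has the nonzero eigenvalues

$$2\sum_{d=1}^{n-1}\frac{\sin^2(\pi qd/n)}{\sin^2(\pi d/n)}=2q\sum_{d=1}^{n-1}F_q(2\pi d/n)=2q(n-q)\le\frac{n^2}{2},\qquad 1\le q<n.$$

Here we used that $F_q$ has degree less than $n$, mean $1$, and $F_q(0)=q$. For unit $\xi\in\mathbf 1^\perp$ we have $\sum_{i<j}(\xi_i-\xi_j)^2=n$. So (2) and (8) give

$$0.045\,n\le0.49\,n-\frac{4n^2}{9N}\le\xi^\top H\xi\le0.51\,n .$$

Now $\theta(k^+)-\theta^*=(I-\tau\bar H)(\theta(k)-\theta^*)$, where $\bar H$ is the average of $H$ over the segment from $\theta^*$ to $\theta(k)$. On $\mathbf 1^\perp$, the symmetric matrix $I-\tau\bar H$ has its spectrum in $(0,1-0.045T]$. This proves (7).

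By (6), the trajectory enters $\mathcal C$ after finitely many steps and stays there. Together with (7), this shows that the gains balance $n$ UAVs. ∎

**Remark.** The choice $K_N=-0.01$ has the signs required in [1] for a team of $N$ UAVs. Hence that generator can be tuned once to balance the full team and every subteam of at least two UAVs. By (6), for a fixed team, no gap ever falls below the smaller of the initial minimum gap and three quarters of the ideal gap.

### B. Convergence for Large Teams

In a large team the kernels of neighboring UAVs overlap, and the estimate above no longer applies. An algebraic identity is used instead. It holds for a wider class of gains.

**Assumption 3.** There exists $\kappa\in[0,1/L)$ such that $2L-\kappa L^2\le n\le2L+1$ and the numbers

$$b_l=\frac{K_l}{l(1-\kappa l)(2-\kappa l)}$$

satisfy $b_1\ge b_2\ge\dots\ge b_L>0$.

For $\kappa=0$, this says that $L=\lfloor n/2\rfloor$ and that $K_l/l$ is positive and nonincreasing.

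**Theorem 2.** Under Assumptions 1–3, the gains balance $n$ UAVs.

*Proof.* For any pattern, define

$$Q(\theta)=\sum_{i<j}\cot\frac{\theta_{ij}}2\,\big(\Phi_\theta(\theta_i)-\Phi_\theta(\theta_j)\big).$$

A term with equal phases is given its limiting value $2\Phi'_\theta(\theta_i)$. Consider the limit of a trajectory with distinct initial phases. At this equilibrium, the terms with distinct phases vanish, and the others are nonpositive by Lemma 1. Hence $Q\le0$ there. We show that $Q\le0$ forces a regular pattern.

*1) Expression in moments.* We have $\cot(\theta_{ij}/2)=\mathrm i(z_i+z_j)/(z_i-z_j)$ and

$$\frac{z_i+z_j}{z_i-z_j}(z_i^l-z_j^l)=z_i^l+z_j^l+2\sum_{a=1}^{l-1}z_i^az_j^{l-a}.$$

The sum of the right side over $i<j$ is $(n-l)m_l+\sum_{a=1}^{l-1}m_am_{l-a}$. Therefore

$$Q=\sum_{l=1}^L\frac{K_l}{l}\Big((n-l)|m_l|^2+C_l\Big),\qquad C_l=\operatorname{Re}\Big(\bar m_l\sum_{a=1}^{l-1}m_am_{l-a}\Big). \tag{9}$$

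By continuity, (9) also holds when some phases are equal.

*2) Sum of squares.* Let $u_l=1-\kappa l>0$. For $1\le M\le L$, expanding the square gives

$$\sum_{j=1}^n\Big|\sum_{l=1}^Mu_l\bar m_lz_j^l\Big|^2=n\sum_{l=1}^Mu_l^2|m_l|^2+2\operatorname{Re}\sum_{l=1}^Mu_l\bar m_l\sum_{a=1}^{l-1}u_am_am_{l-a}.$$

Symmetrize the inner sum under $a\leftrightarrow l-a$ and use $u_a+u_{l-a}=1+u_l$. The last term becomes $\sum_{l\le M}u_l(1+u_l)C_l$. Consequently,

$$
\begin{aligned}
Q_M&:=\sum_{l=1}^Mu_l(1+u_l)\Big((n-l)|m_l|^2+C_l\Big)\\
&=\sum_{j=1}^n\Big|\sum_{l=1}^Mu_l\bar m_lz_j^l\Big|^2+\sum_{l=1}^Mu_l\,(n-2l+\kappa l^2)\,|m_l|^2 .
\end{aligned}\tag{10}
$$

By Assumption 3, $n-2l+\kappa l^2$ is strictly decreasing on $[1,L]$ and nonnegative at $l=L$. So $Q_M\ge0$. With $b_{L+1}=0$, summation by parts in (9) gives

$$Q=\sum_{M=1}^L(b_M-b_{M+1})Q_M\ge b_LQ_L .$$

*3) The case of equality.* If $Q\le0$, then $Q_L=0$. The second sum in (10) gives $m_1=\dots=m_{L-1}=0$. The first sum then equals $nu_L^2|m_L|^2$, so $m_L=0$.

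By Newton's identities, the elementary symmetric functions $e_1,\dots,e_L$ of the $z_j$ vanish. Since $|z_j|=1$, we have $e_{n-l}=e_n\bar e_l$. As $n\le2L+1$, all of $e_1,\dots,e_{n-1}$ vanish. Hence the pattern is regular.

Finally, Assumption 3 implies $L<n$. Setting $K_l=0$ for $l>L$, formula (5) reads $\lambda_q=\frac n2(K_q+K_{n-q})$. This is positive because $\min\{q,n-q\}\le L$. Lemma 2 gives stability and the exponential rate. ∎

**Remark.** The moment computation in step 1 is standard for Dyson's logarithmic gas [11]. Along the flow $\dot\theta=-\nabla E$, the quantity $Q$ is the derivative of $\log\prod_{i<j}|z_i-z_j|^2$. Under Assumption 3, the product of all mutual distances therefore never decreases along this flow.

The proof also shows that $E$ has no local minimum other than the regular patterns. Indeed, if $\theta_i=\theta_j$, then $-\Phi'_\theta(\theta_i)$ is an eigenvalue of $H$. So $Q\le0$ at every local minimum.

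### C. Convergence for All Team Sizes

Combining the two ranges gives the main result.

**Theorem 3.** Let Assumption 1 hold, $L\ge1$ and $T\le0.9$. The gains $K_l=1-l/(L+1)$, $l=1,\dots,L$, balance $n$ UAVs for every $2\le n\le2L+1$. No gains $K_1,\dots,K_L$ balance any larger team.

*Proof.* Put $N=L+1$. Theorem 1 covers $n\le N$. For $N\le n\le2L+1$, take $\kappa=1/N$. Then

$$2L-\kappa L^2=N-\frac1N\le n,\qquad b_l=\frac{N}{l(2N-l)},$$

and $b_l$ decreases on $[1,L]$. Assumption 2 holds because $\mu=1/2$. So Theorem 2 applies. The last claim is Lemma 3. ∎

**Remark.** Suppose that UAVs leave and join finitely many times, with the team size staying in $[2,2L+1]$. If the initial phases are distinct and each newcomer takes an unoccupied phase, then the phases stay distinct by Lemma 1. The final team therefore reaches a regular pattern with unchanged gains, whatever the timing of the events. In particular, the center $\rho m_1/n$ of the desired pattern converges exponentially to the target.

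## V. Examples

### A. Equal Gains

Let $K_1=\dots=K_L=K>0$ and $2LKT<1$, so that Assumption 2 holds. The function $t(1-t)(2-t)$ increases on $[0,2/5]$. Hence Assumption 3 holds with $\kappa=2/(5L)$ whenever

$$8L/5\le n\le2L+1.$$

These gains balance every such team. This includes $L=\lfloor n/2\rfloor$, the equal-gain phase law of [3], [4].

The simulations in [1] use $K_l=1$ for $l<n_0$ and $K_{n_0}=-1$, where $n_0$ is the team size. Suppose that $n_0\ge4$ and that these gains are kept after one UAV is lost. For $n=n_0-1$, formula (5) gives

$$\lambda_1=\frac n2(K_1+K_{n+1}+K_{n-1}-2K_n)=-\frac n2 .$$

The regular pattern of the survivors is then unstable, so these gains must be re-indexed after a loss.

### B. A Stable Pattern That Does Not Enclose the Target

Some condition on the gains beyond their signs is necessary.

**Theorem 4.** Let $n=2h+1\ge7$. Consider either of the following classes of gains:

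- $L=\lfloor n/2\rfloor$ and all $K_l>0$, as in [4];
- $L=n$, $K_l>0$ for $l<n$, and $K_n<0$, as in [1].

Each class contains gains for which, under Assumptions 1 and 2, system (1) has an equilibrium that lies in an open half circle and is locally exponentially stable up to rotation.

*Proof.* Start with $\Gamma(x)=\sin x+w\sin3x$. Place one UAV at $0$ and $h$ UAVs at each of $\pm\alpha$, where $\alpha\in(0,\pi/2)$ and $c=\cos\alpha$ is small. Then

$$m_1=1+2hc,\qquad m_3=1+2h(4c^3-3c),\qquad \Phi_\theta(x)=m_1\sin x+wm_3\sin3x .$$

Choose $w=m_1/(m_3(1-4c^2))=1+O(c)$. Since $\sin3\alpha=(4c^2-1)\sin\alpha$, the pattern is an equilibrium. Moreover,

$$\Phi_\theta'(\pm\alpha)=-\frac{8m_1c(1-c^2)}{1-4c^2}<0 .$$

Vectors with zero sum that are supported on one cluster are eigenvectors of $H$, with eigenvalue $-\Phi'_\theta(\alpha)>0$. Their orthogonal complement consists of the vectors that are constant on each cluster. For these vectors, only the coefficients

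$$\Gamma'(\alpha)=-8c+O(c^2),\qquad\Gamma'(2\alpha)=-4+O(c)$$

contribute to (2). Both are negative for small $c$. Hence $H\succ0$ on $\mathbf 1^\perp$.

Fix such a $c$. By the implicit function theorem on $\mathbf 1^\perp$, a nearby equilibrium with $H\succ0$ on $\mathbf 1^\perp$ persists under small changes of the gains. It remains in the open half circle. Give the gains other than $K_1$ and $K_3$ small values of the required signs, and apply Lemma 2. ∎

For these gains, an open set of initial phases leads to a formation whose convex hull does not contain the target.

## VI. Conclusion

For identical all-to-all oscillators with $T\le0.9$, one Fejér coupling with $L$ harmonics was shown to balance every team of $2$ to $2L+1$ UAVs from all distinct phases. Neither the basin nor the range of team sizes can be enlarged. For the classical phase law with $\lfloor n/2\rfloor$ harmonics and a small sampling interval, convergence from all distinct phases was proved when $K_l/l$ is positive and nonincreasing. It fails for some positive gains when $n\ge7$ is odd.

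These results concern the reference pattern, and the estimator and tracking controller of [1] were not reanalyzed. We have not determined whether the particular gains $K_1=\dots=K_{n-1}=1$, $K_n=-1$ of [1] balance $n$ UAVs for every $n$. This question and the case of incomplete communication graphs are left for future work.
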